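\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\BF}[1]{\mathbf{#1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Arms}{\mathcal{U}_r}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}{Assumption}

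\title{How Many Arms Must Be Tried\\ in a Linearly Parameterized Bandit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bandits whose expected rewards are linear in an unknown vector in $\Real^r$, and ask how many different arms a policy must learn from. When the best arm is a Lipschitz function of the unknown vector, Rusmevichientong and Tsitsiklis showed that $r$ arms suffice for $O(r\sqrt T)$ regret. We prove that this fails under a H\"older condition with any exponent below one. For each such exponent, we construct a convex body on which $O(r\sqrt T)$ regret or Bayes risk requires $\Omega(r\log\log(T/r^2))$ different arms if the horizon is known, and $\Omega(r\log(T/r^2))$ if it is not. The bounds hold in expectation, for randomized policies with unlimited adaptivity and switching. A phase-based policy attains both orders on every compact set of arms. More generally, we determine the tradeoff between the regret and the number of arms tried, up to constants that depend on neither $r$ nor $T$.
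\end{abstract}

\section{Introduction}

A basic reason for imposing a linear model on a multiarmed bandit is that the decision maker no longer has to try every arm. If the expected rewards are linear in a vector $\bZ\in\Real^r$, then $r$ linearly independent arms determine all the others.

\citet{RT} showed that this observation can be turned into an optimal policy. Their \textsc{Phased Exploration and Greedy Exploitation} (\textsc{PEGE}) policy samples the same $r$ arms again and again, and estimates $\bZ$ from those rewards alone. The rest of the time, it plays the arm that looks best and disregards the outcome. Its regret is $O(r\sqrt T)$ when $\norm{\bZ}$ is of order one, provided that the best arm is a Lipschitz function of the direction of $\bZ$. Geometrically, this proviso is strong convexity. For other sets of arms, they use a different policy, which may try a new arm in every period.

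It is not hard to see that a \emph{fixed} basis can be a poor choice without strong convexity. This leaves open whether a few \emph{well-chosen} arms always suffice. A policy could select its exploration arms sequentially, keep them, and move among them as often as it wishes. The classical $r$-armed bandit, which is far from strongly convex, is solved optimally in this way with $r$ arms.

We show that no number of arms depending only on $r$ suffices in general. The failure occurs as soon as the Lipschitz condition is relaxed to a H\"older condition, however close the exponent is to one. We also find the order of the number of arms that is needed.

\subsection{The Model}

The set of arms is a compact set $\Arms\subset\Real^r$, with $r\ge2$. If arm $\bU_t$ is played in period $t$, the reward is
\[
X_t=\bU_t'\bZ+W_t ,
\]
where $W_t$ is a zero-mean error. Vectors are columns, a prime denotes transposition, $\norm{\cdot}$ is the Euclidean norm, and logarithms are natural. Inequalities between symmetric matrices refer to the positive semidefinite order. We write
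\[
h(\bz)=\max_{\bu\in\Arms}\bu'\bz,\qquad \Delta_{\bz}(\bu)=h(\bz)-\bu'\bz .
\]

In period $t$, a policy $\psi$ chooses an arm $\bU_t$ and an indicator $I_t\in\{0,1\}$. If $I_t=1$, we say that it \emph{explores} the arm, and it sees $X_t$. If $I_t=0$, it earns $X_t$ without seeing it. Let $\mathcal F_t$ be generated by an independent random seed and the rewards seen in the first $t$ periods. The only requirement on a policy is that $(\bU_t,I_t)$ be $\mathcal F_{t-1}$-measurable. The regret and the Bayes risk are
\[
\Regret(\bz,T,\psi)=\E\Big[\sum_{t=1}^T\Delta_{\bz}(\bU_t)\,\Big|\,\bZ=\bz\Big],
\qquad
\Risk(T,\psi)=\E\left[\Regret(\bZ,T,\psi)\right].
\]
Our subject is the \emph{number of exploration arms},
\[
N_T=\big|\{\bU_t: t\le T,\ I_t=1\}\big| .
\]
Each arm is counted once, regardless of how often it is played. Under \textsc{PEGE}, we have $N_T\le r$. Any policy in the usual sense fits this description with $I_t\equiv1$, so a lower bound on $N_T$ is also a lower bound on the number of different arms that such a policy plays.

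Let $\alpha\in(0,1]$ and $J\ge1$. We say that $\Arms$ has a \emph{H\"older best arm response}, or satisfies HBAR$(\alpha,J)$, if each $\bz\ne\BF0$ has a unique best arm $\bu^*(\bz)$, and
\[
\norm{\bu^*(\bz)-\bu^*(\by)}\le J\norm{\bz-\by}^{\alpha}\qquad\text{whenever }\norm{\bz}=\norm{\by}=1 .
\]
The case $\alpha=1$ is the condition SBAR$(J)$ of \citet{RT}. By convention, $\bu^*(\BF0)$ is the best arm for some fixed unit vector.

\subsection{Potential Applications}

Suppose that an arm is a product design, and that its reward is measured in a market trial. Enrolling a design in the trial has a setup cost. Once this cost is paid, the design can be offered to any customer at any later time. The total setup cost is then proportional to $N_T$, and is unrelated to the number of switches or to the frequency of data analysis. The same cost structure arises when an arm is a compound that is synthesized once and then assayed many times.

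\subsection{Related Literature}

The order of the regret itself is well understood. \citet{DHK} and \citet{RT} established the rate $r\sqrt T$ up to logarithmic factors for general sets of arms, and two recent preprints remove the logarithms \citep{Elim,Samp}. For ellipsoids, \citet{ZHC} obtain the minimax rate with an explore-then-commit policy that adapts to $\norm{\bZ}$. \citet{BGCG} show that, on curved sets, low regret forces the smallest eigenvalue of the expected design matrix to grow polynomially. That requirement can be met with $r$ arms.

Several known policies play few different arms. On a fixed set of arms, the rarely switching policy of \citet{APS} plays $O(r\log T)$ of them. The policy of \citet{HYF} explores a spanner in each of $O(\log\log T)$ batches. Both have regret bounds that exceed $r\sqrt T$ by at least logarithmic factors. \citet{CCLVR} make a small number of distinct evaluations an explicit goal in Gaussian process optimization. All of these results are upper bounds on the number of arms.

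The closest lower bounds concern batches and switches. With a known horizon, about $\log\log T$ batches are needed for optimal regret \citep{PRCS,GHRZ}, and \citet{SX19} determine how the regret exponent depends on a switching budget. \citet{RYZ} bound the number of policy updates in linear bandits whose sets of arms change over time. These results do not answer our question. In the multiarmed instances, the number of arms equals the dimension, so $N_T\le r$ for every policy. When the available arms change over time, a policy cannot in general return to an old arm. In the other direction, a lower bound on $N_T$ is also one on switches, since a policy switches at least $N_T-1$ times. We know of no earlier lower bound on $N_T$, for a fixed set of arms in a fixed dimension, that grows with $T$.

Our proofs borrow several ideas. The lower bound combines the Gaussian mixture inequality of Bayesian regression \citep{KN} with a small ball argument of Fano type \citep[see][]{CGZ}. It is guided by the principle that recovering a random vector takes as many linear measurements as its information dimension \citep{WV}. The upper bound uses gap-weighted optimal designs \citep{FKQR,ZFLM,HYF}, an induction on estimated gaps in the manner of \citet{SX22}, and the sparsification theorem of \citet{BSS}.

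\subsection{Contributions and Organization}

Suppose that we are willing to accept a regret of $Kr\sqrt T$, where $K\ge4$ may depend on $r$ and $T$. The number of exploration arms is governed by
\begin{equation}\label{eq:L}
L=\frac{\log(T/r^2)}{\log K}.
\end{equation}

Our main contribution is in Section~\ref{sec:lower}. For each $\alpha<1$ and $r\ge2$, we construct a single convex body with a H\"older best arm response, and a single prior. On this example, every policy needs $\Omega(r\log L)$ exploration arms to meet the target at time $T$, and $\Omega(rL)$ to meet it at all times up to $T$.

Section~\ref{sec:upper} shows that both orders are attained on every compact set of arms. It also settles what an anytime policy, that is, one that does not know the horizon, can guarantee with a bounded number of exploration arms. Under HBAR$(\alpha,J)$, the best regret exponent is exactly $2/(3+\alpha)$. It is attained by a retuned \textsc{PEGE} policy, and $o(\log\log T)$ adaptively chosen arms cannot improve it. Table~\ref{tab} lists the main cases.

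\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
 & Regret $O(r\sqrt T)$, & Regret $O(r\sqrt T)$, & Regret $O(T^\beta)$,\\[-4pt]
Best arm response & known horizon & anytime & anytime\\
\hline\hline
Lipschitz (\textsc{PEGE}) & at most $r$ & at most $r$ & at most $r$\\
\hline
H\"older, $\alpha<1$ (this paper) & $\Theta\big(r\log\log\frac{T}{r^2}\big)$ & $\Theta\big(r\log\frac{T}{r^2}\big)$ & $\Theta(r\log\log T)$\\
\hline
Arbitrary (this paper) & $\Theta\big(r\log\log\frac{T}{r^2}\big)$ & $\Theta\big(r\log\frac{T}{r^2}\big)$ & $\Theta(r\log\log T)$\\
\hline
\end{tabular}
\caption{Number of exploration arms needed on the hardest set of each class. In the last column, $1/2<\beta<2/(3+\alpha)$ in the H\"older row, and $1/2<\beta<2/3$ otherwise.}
\label{tab}
\end{table}

\section{Lower Bounds}\label{sec:lower}

In this section, the errors are independent standard normal random variables, independent of $\bZ$. We fix $\alpha\in(0,1)$ and set
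\[
n=r-1,\qquad p=1+1/\alpha>2 .
\]
The letter $C$ denotes a positive constant that depends only on $\alpha$ and may change from one occurrence to the next.

\begin{thm}[Lower Bounds]\label{thm:lower}
There are positive constants $c$ and $L_0$, depending only on $\alpha$, and an absolute constant $J$, with the following property. For every $r\ge2$, there is a convex body $\Arms$ that satisfies HBAR$(\alpha,J)$ and lies between the centered balls of radii $1/4$ and $1$, and there is a prior with $1\le\norm{\bZ}\le4$, such that the following hold for every policy $\psi$.
\begin{enumerate}
\item[(a)] If $K\ge4$, $L\ge L_0$, and $\Risk(T,\psi)\le Kr\sqrt T$, then
\[
\E[N_T]\ge c\,r\log L .
\]
\item[(b)] If $K\ge4$, $L\ge L_0$, and $\Risk(t,\psi)\le Kr\sqrt t$ for all $t\le T$, then
\[
\E[N_T]\ge c\,rL .
\]
\item[(c)] If $\Risk(t,\psi)=O(t^\beta)$ for some $\beta<2/(3+\alpha)$, then
\[
\liminf_{T\to\infty}\frac{\E[N_T]}{\log\log T}\ge c'r ,
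\]
where $c'>0$ depends only on $\alpha$ and $\beta$.
\end{enumerate}
\end{thm}

A regret bound that holds for all $\bz$ with $1\le\norm{\bz}\le4$ implies the same bound on the risk, so the theorem covers the regret criterion too. The example satisfies all the hypotheses of Theorem~3.1 in \citet{RT}, with constants independent of $r$, except that the Lipschitz exponent $1$ has become $\alpha$.

The exponent matters for the following reason. An arm at distance $w$ from the best arm costs at least of order $w^p$, and comparing it with the best arm yields information of order $w^2$. If $p=2$, all distances can be equally economical. If $p>2$, distant arms become too expensive as the required accuracy increases, and closer ones are needed. To turn this into a lower bound, we must exclude two shortcuts. A policy might jump directly to arms that are very close to the best one. It might also find a single arm whose expected reward encodes all the coordinates of $\bZ$. We exclude both by making the best arm uncertain in $r-1$ directions at every scale.

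\subsection{The Set of Arms and the Prior}

Let $b=2^{1/\alpha}>2$, and let
\[
\Theta=(b-1)\sum_{k\ge1}\omega_kb^{-k},
\]
where the $\omega_k$ are independent fair bits. Then $\Theta$ lies in a Cantor subset of $[0,1]$. Its first $\ell$ bits place it in one of $2^\ell$ disjoint closed intervals of length $b^{-\ell}$. Let $F:\Real\to[0,1]$ be its distribution function, which is continuous. Define
\[
f(x)=x+F(x),\qquad \phi(x)=\int_0^xf(y)\,dy,\qquad
H(x)=\begin{cases}x^2/2,&|x|\le1,\\ |x|-1/2,&|x|\ge1,\end{cases}
\]
and
\[
G(\bz)=\frac1n\sum_{j=1}^n\phi(\sqrt n\,z_j)+H(z_r).
\]
The function $G$ is convex and continuously differentiable. Our set of arms is the polar of one of its sublevel sets:
\begin{equation}\label{eq:body}
\Arms=\{\bu\in\Real^r:\ \bu'\bz\le1\text{ whenever }G(\bz)\le2\}.
\end{equation}
The first lemma collects its basic properties. The proof is a direct calculation, given in Appendix~\ref{app}.

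\begin{lem}[Geometry of the Set of Arms]\label{lem:body}
The set \eqref{eq:body} lies between the centered balls of radii $1/4$ and $1$, and satisfies HBAR$(\alpha,J)$ for an absolute constant $J\ge1$. If $G(\bz)=2$, then
\[
1\le\norm{\bz}\le4,\qquad h(\bz)=1,\qquad \bu^*(\bz)=\frac{\nabla G(\bz)}{\nabla G(\bz)'\bz}.
\]
\end{lem}

For the prior, take independent copies $\Theta_1,\dots,\Theta_n$ of $\Theta$, and let
\[
Z_j=\frac{\Theta_j}{\sqrt n}\quad(j\le n),\qquad Z_r=\frac52-\frac1n\sum_{j=1}^n\phi(\Theta_j).
\]
On $[0,1]$, we have $0\le f\le2$ and $0\le\phi\le3/2$. Hence $1\le Z_r\le5/2$ and $G(\bZ)=2$. In particular, the optimal expected reward is always $1$.

The next lemma relates the regret of an arm to its distance from the best arm.

\begin{lem}[Distance and Regret]\label{lem:dist}
Suppose that a set of arms satisfies HBAR$(\alpha,J)$, and let $C_0=2(4J)^{1/\alpha}$. If $\norm{\bz}\ge1$, then for all $\by\in\Real^r$ and all arms $\bu$,
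\begin{align}
\norm{\bu^*(\bz)-\bu^*(\by)}&\le2J\norm{\bz-\by}^\alpha,\label{eq:holder}\\
\Delta_{\bz}(\bu^*(\by))+\Delta_{\by}(\bu^*(\bz))&\le2J\norm{\bz-\by}^{1+\alpha},\label{eq:greedy}\\
\norm{\bu-\bu^*(\bz)}^p&\le C_0\,\Delta_{\bz}(\bu).\label{eq:growth}
\end{align}
\end{lem}

\begin{proof}
The best arm depends only on the direction of its argument, and the unit vectors in the directions of $\bz$ and $\by$ differ by at most $2\norm{\bz-\by}/\norm{\bz}$. This gives \eqref{eq:holder}. The left side of \eqref{eq:greedy} equals $(\bz-\by)'(\bu^*(\bz)-\bu^*(\by))$, so \eqref{eq:greedy} follows from \eqref{eq:holder}.

For \eqref{eq:growth}, suppose that $w=\norm{\bu-\bu^*(\bz)}>0$. Let $x=(w/4J)^{1/\alpha}$ and $\by=\bz+x(\bu-\bu^*(\bz))/w$. By \eqref{eq:greedy},
\[
xw-\Delta_{\bz}(\bu)=\by'(\bu-\bu^*(\bz))\le\Delta_{\by}(\bu^*(\bz))\le2Jx^{1+\alpha}=xw/2 .
\]
Thus $\Delta_{\bz}(\bu)\ge xw/2=w^p/C_0$.
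\end{proof}

A \emph{cell of level $\ell$} is the set of values that $\bZ$ can take once the first $\ell$ bits of every $\Theta_j$ are specified. Within such a cell, the best arm is spread over distances of order $2^{-\ell}$, which is much more than the diameter of the cell.

\begin{lem}[The Best Arm Is Hard to Guess]\label{lem:guess}
Let $\mathcal C$ be a cell of level $\ell\ge0$, and let $\rho=2^{-\ell}$. The diameter of $\mathcal C$ is at most $3\rho^{1/\alpha}$. For all $\bv\in\Real^r$ and $\eps>0$,
\[
\Pr\left\{\norm{\bu^*(\bZ)-\bv}\le\eps\mid\bZ\in\mathcal C\right\}\le(125\,\eps/\rho)^n .
\]
\end{lem}

\begin{proof}
Within the cell, each $\Theta_j$ varies by at most $b^{-\ell}=\rho^{1/\alpha}$. The vector $(Z_1,\dots,Z_n)$ therefore varies by at most this amount in norm, and $Z_r$ by at most twice this amount. This proves the first claim.

Let $\BF f=(f(\Theta_1),\dots,f(\Theta_n))$. By Lemma~\ref{lem:body},
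\[
\bu^*(\bZ)=\frac{(\BF f/\sqrt n,\ 1)}{D},\qquad D=\frac1n\sum_{j=1}^n\Theta_jf(\Theta_j)+Z_r\le5 .
\]
We can thus recover $\BF f/\sqrt n$, whose norm is at most $2$, by dividing the first $n$ coordinates of $\bu^*(\bZ)$ by the last one, which is at least $1/5$. If two values of $\bu^*(\bZ)$ are within $2\eps$ of each other, the corresponding values of $\BF f/\sqrt n$ are within $5(1+2)\cdot2\eps=30\eps$. The event in the lemma therefore confines $\BF f$ to a fixed ball of radius $30\eps\sqrt n$. The volume of that ball is at most $(30\sqrt{2\pi e}\,\eps)^n\le(125\eps)^n$.

Over any interval, $F$ increases by no more than $f$ does. Hence $f(\Theta)$ falls in any interval with probability at most the length of that interval. Given the cell, the coordinates of $\BF f$ are independent, and each has been conditioned on an event of probability $\rho$. The conditional density of $\BF f$ is therefore at most $\rho^{-n}$, which proves the second claim.
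\end{proof}

\subsection{Exploration at Every Scale}

To measure what a policy has learned, we use the following standard inequality.

\begin{lem}[Change of Measure]\label{lem:change}
Fix a policy, a vector $\bz_0$, and a continuous map $\bg:\Arms\to\Real^{r+1}$. Let $P_{\bxi}$ be the law of the history when arm $\bu$ has expected reward $\bu'\bz_0+\bg(\bu)'\bxi$. Let $Q$ be the mixture of these laws over a standard normal $\bxi$, and let
\[
\bV_t=\sum_{k=1}^tI_k\,\bg(\bU_k)\bg(\bU_k)' .
\]
If $\tau\le T$ is a stopping time, and $\mathcal A\in\mathcal F_\tau$ is an event on which $\det(\bI+\bV_\tau)\le D$, then
\[
P_{\bxi}(\mathcal A)\le\sqrt D\,e^{\norm{\bxi}^2/2}\,Q(\mathcal A).
\]
\end{lem}

\begin{proof}
Let $\BF S_t=\sum_{k\le t}I_k\,\bg(\bU_k)(X_k-\bU_k'\bz_0)$. On $\mathcal F_t$,
\[
\frac{dP_{\bxi}}{dP_{\BF0}}=e^{\bxi'\BF S_t-\bxi'\bV_t\bxi/2},\qquad
\frac{dQ}{dP_{\BF0}}=\frac{e^{\BF S_t'(\bI+\bV_t)^{-1}\BF S_t/2}}{\sqrt{\det(\bI+\bV_t)}} .
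\]
Since $\bxi'\BF S_t-\bxi'(\bI+\bV_t)\bxi/2\le\BF S_t'(\bI+\bV_t)^{-1}\BF S_t/2$, the ratio of these densities is at most $\sqrt{\det(\bI+\bV_t)}\,e^{\norm{\bxi}^2/2}$. Apply this bound on $\mathcal A\cap\{\tau=t\}$ and sum over $t$.
\end{proof}

The next lemma is the main step. It identifies an annulus around the best arm in which a policy with small regret must explore many different arms. Arms outside the annulus are too expensive to supply the information needed. Arms inside its inner boundary cannot be found without that information. A few arms in the annulus cannot supply it either, because their design matrix has low rank.

\begin{lem}[Small Regret Implies Many Exploration Arms]\label{lem:annulus}
There is a constant $M_0$, depending only on $\alpha$, for which the following holds. Let $R\ge r\sqrt T$, and suppose that
\begin{equation}\label{eq:hyp}
\Pr\Big\{\sum_{t=1}^T\Delta_{\bZ}(\bU_t)\le4R\Big\}\ge\frac34 .
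\end{equation}
For $M\ge M_0$, define
\[
\Lambda=\frac{R^2}{r^2T},\qquad
\eps=\Big(\frac{4C_0R}{T}\Big)^{1/p},\qquad
\bar\eps=\eps\left(\Lambda M^{2p-2}\right)^{1/(p-2)},\qquad
m=\frac{n\log M}{\log(\Lambda M^{2p})}.
\]
If $\bar\eps\le1$, then, with probability at least $1/2$, more than $m$ different arms in the annulus
\[
\{\bu:\ \eps<\norm{\bu-\bu^*(\bZ)}\le2\bar\eps\}
\]
are explored during the first $T$ periods.
\end{lem}

By the Markov inequality, \eqref{eq:hyp} holds whenever $\Risk(T,\psi)\le R$.

\begin{proof}
Let $\mathcal B$ be the event that $\sum_{t\le T}\Delta_{\bZ}(\bU_t)\le4R$ and that at most $m$ different arms in the annulus are explored by time $T$. It is enough to prove that $\Pr(\mathcal B)\le1/4$.

We take $M_0\ge2(1+6J)$. Note that $\Lambda\ge1$, $0<m<n$, and
\begin{equation}\label{eq:scales}
\bar\eps\ge M^2\eps,\qquad T\eps^{2p}=16C_0^2\,r^2\Lambda .
\end{equation}
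In particular, $M\eps\le1$. Choose $\ell\ge0$ so that $\rho=2^{-\ell}$ satisfies $M\eps/2<\rho\le M\eps$, and put $s=\rho^{1/\alpha}=\rho^{p-1}$. We fix a cell $\mathcal C$ of level $\ell$ and bound $\Pr(\mathcal B\mid\bZ\in\mathcal C)$.

\medskip\noindent\emph{Step 1: Local coordinates.}
Fix $\bz_0\in\mathcal C$ and let $\bu_0=\bu^*(\bz_0)$. By Lemmas~\ref{lem:dist} and~\ref{lem:guess}, every $\bz\in\mathcal C$ satisfies
\begin{equation}\label{eq:cell}
\norm{\bz-\bz_0}\le3s,\qquad \norm{\bu^*(\bz)-\bu_0}\le6J\rho,\qquad \Delta_{\bz}(\bu_0)\le18Js\rho .
\end{equation}
Because $h(\bz)=h(\bz_0)$, we have $\bu_0'(\bz-\bz_0)=-\Delta_{\bz}(\bu_0)$. It follows that $\bu'\bz=\bu'\bz_0+\bg(\bu)'\bxi(\bz)$ for every arm $\bu$, where
\[
\bg(\bu)=\frac{s}{\sqrt r}\,\big(\bu-\bu_0,\ \rho\big),\qquad
\bxi(\bz)=\frac{\sqrt r}{s}\,\Big(\bz-\bz_0,\ -\frac{\Delta_{\bz}(\bu_0)}{\rho}\Big).
\]
By \eqref{eq:cell},
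\begin{equation}\label{eq:norms}
\norm{\bxi(\bz)}^2\le Cr,\qquad
\norm{\bg(\bu)}^2\le\frac{Cs^2}{r}\left(\norm{\bu-\bu^*(\bz)}^2+\rho^2\right).
\end{equation}

Call an arm \emph{near} if $\norm{\bu-\bu_0}\le\bar\eps$, and \emph{far} otherwise. This classification is the same for all $\bz\in\mathcal C$. Our choice of $M_0$ gives $\eps+6J\rho\le M^2\eps/2\le\bar\eps/2$. Consequently, for every $\bz\in\mathcal C$:
\begin{enumerate}
\item[(i)] every arm within $\eps$ of $\bu^*(\bz)$ is near;
\item[(ii)] every near arm is within $2\bar\eps$ of $\bu^*(\bz)$;
\item[(iii)] every far arm is at distance at least $\bar\eps/2\ge\rho$ from $\bu^*(\bz)$.
\end{enumerate}

\noindent\emph{Step 2: A bound on the determinant.}
Suppose that $\bZ=\bz\in\mathcal C$ and that $\mathcal B$ occurs. Let $w_t=\norm{\bU_t-\bu^*(\bz)}$. By \eqref{eq:growth},
\begin{equation}\label{eq:moment}
\frac1T\sum_{t=1}^Tw_t^p\le\eps^p .
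\end{equation}
Since $p>2$, this gives $\sum_tw_t^2\le T\eps^2\le T\rho^2$. Using \eqref{eq:norms} and \eqref{eq:scales}, we obtain
\begin{equation}\label{eq:all}
\sum_{t=1}^T\norm{\bg(\bU_t)}^2\le\frac{CT\rho^{2p}}{r}\le Cn\Lambda M^{2p}.
\end{equation}
The far arms contribute much less. By (iii), \eqref{eq:moment}, and the definition of $\bar\eps$,
\begin{equation}\label{eq:far}
\sum_{t:\,\bU_t\text{ far}}\norm{\bg(\bU_t)}^2
\le\frac{Cs^2}{r}\,\bar\eps^{\,2-p}\sum_{t=1}^Tw_t^p
\le\frac{C(M\eps)^{2p-2}}{r}\cdot\frac{\eps^{2-p}}{\Lambda M^{2p-2}}\cdot T\eps^p
\le Cn .
\end{equation}

Consider a time $t\le T$ by which at most $m$ different near arms have been explored. Write $\bV_t=\bV^{\rm near}+\bV^{\rm far}$, according to the type of the arm. The first matrix has rank at most $m$. The concavity of $\log\det$, the inequality of arithmetic and geometric means, and the monotonicity of $x\log(1+y/x)$ in $x$ give
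\[
\log\det(\bI+\bV_t)\le\log\det(\bI+\bV^{\rm near})+\tr\bV^{\rm far}
\le m\log\Big(1+\frac{\tr\bV^{\rm near}}{m}\Big)+\tr\bV^{\rm far}.
\]
By \eqref{eq:all} and \eqref{eq:far}, the right side is at most
\[
m\log(\Lambda M^{2p})+m\log(1+Cn/m)+Cn\le n\log M+Cn .
\]
Thus, at any such time,
\begin{equation}\label{eq:det}
\det(\bI+\bV_t)\le(C_1M)^n ,
\end{equation}
where $C_1$ depends only on $\alpha$.

\medskip\noindent\emph{Step 3: A short list of guesses.}
For $j=1,\dots,\lfloor m\rfloor+1$, we define a time $\tau_j$ and a vector $\BF Y_j$. If at least $j$ different near arms are explored by time $T$, let $\BF Y_j$ be the $j$th of them, and let $\tau_j+1$ be the period in which it is first explored. Otherwise, let $\tau_j=T$ and $\BF Y_j=T^{-1}\sum_{t\le T}\bU_t$.

These definitions do not involve $\bz$. Since $(\bU_{t+1},I_{t+1})$ is $\mathcal F_t$-measurable, $\tau_j$ is a stopping time and $\BF Y_j$ is $\mathcal F_{\tau_j}$-measurable. At most $j-1\le m$ different near arms are explored by time $\tau_j$.

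We claim that, on $\mathcal B$, some $\BF Y_j$ is within $\eps$ of $\bu^*(\bz)$. Suppose first that the policy explores an arm within $\eps$ of $\bu^*(\bz)$ by time $T$, and consider the earliest such arm. It is near, by (i). By (ii), all near arms explored before it lie in the annulus, so there are at most $m$ of them. Hence this arm is one of the $\BF Y_j$. If there is no such arm, then all the explored near arms lie in the annulus. In that case, $\BF Y_{\lfloor m\rfloor+1}$ is the average of the arms played, which is within $\eps$ of $\bu^*(\bz)$ by \eqref{eq:moment}.

In view of \eqref{eq:det}, when $\bZ=\bz$, the event $\mathcal B$ is contained in the union of the events
\[
\mathcal A_j(\bz)=\left\{\norm{\BF Y_j-\bu^*(\bz)}\le\eps,\ \ \det(\bI+\bV_{\tau_j})\le(C_1M)^n\right\}\in\mathcal F_{\tau_j}.
\]

\noindent\emph{Step 4: The guesses are unlikely to succeed.}
Lemma~\ref{lem:change} and \eqref{eq:norms}, together with $r\le2n$, yield
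\[
\Pr\left(\mathcal A_j(\bz)\mid\bZ=\bz\right)\le\big(C\sqrt M\big)^n\,Q\left\{\norm{\BF Y_j-\bu^*(\bz)}\le\eps\right\}.
\]
The measure $Q$ is the same for all $\bz\in\mathcal C$. We average over $\bz$, exchange the order of integration, and apply Lemma~\ref{lem:guess} for each value of $\BF Y_j$. Since $\eps/\rho\le2/M$ and there are at most $n$ indices $j$,
\[
\Pr(\mathcal B\mid\bZ\in\mathcal C)\le n\big(C\sqrt M\big)^n\Big(\frac{250}{M}\Big)^n\le\Big(\frac{C}{\sqrt M}\Big)^n .
\]
If $M_0$ is large enough, this is at most $1/4$ for every $n\ge1$.
\end{proof}

We complete the argument by counting disjoint annuli.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The geometric assertions are in Lemma~\ref{lem:body}. Suppose that $\Risk(t,\psi)\le kr\sqrt t$ for some $t$ and some real $k\ge4$. Apply Lemma~\ref{lem:annulus} with horizon $t$, $R=kr\sqrt t$, and $M=M_0k^2$. Then $\Lambda=k^2\le M$, so that $m\ge n/(2p+1)$. Also, $\eps^p=4C_0kr/\sqrt t$, and $\bar\eps/\eps$ is bounded by a fixed power of $k$. There is therefore a constant $a\ge2$, depending only on $\alpha$, with $(2\bar\eps)^p\le k^ar/\sqrt t$. We arrive at the following statement.

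\begin{quote}
$(*)$ If $k\ge4$, $\Risk(t,\psi)\le kr\sqrt t$, and $k^a\le\sqrt t/r$, then the expected number of different arms $\bu$ that are explored by time $t$ and satisfy
\[
\frac{kr}{\sqrt t}<\norm{\bu-\bu^*(\bZ)}^p\le\frac{k^ar}{\sqrt t}
\]
is at least $n/(4p+2)\ge r/(8p+4)$.
\end{quote}

For part (a), use $(*)$ with $t=T$ and $k=K^{a^i}$, for all integers $i\ge0$ with $a^{i+1}\le L/2$. The resulting ranges of distances are disjoint, and so
\[
\E[N_T]\ge\frac{r}{8p+4}\left\lfloor\frac{\log(L/2)}{\log a}\right\rfloor .
\]

For part (b), let $\kappa=\lceil K^a\rceil\le K^{2a}$. Use $(*)$ with $k=K$ and $t=r^2\kappa^{2i}$, for all integers $i\ge1$ with $t\le T$. The $i$th range is contained in $(\kappa^{-i},\kappa^{1-i}]$, so the ranges are again disjoint. Hence
\[
\E[N_T]\ge\frac{r}{8p+4}\left\lfloor\frac{L}{4a}\right\rfloor .
\]
Both bounds have the stated form when $L\ge L_0$.

For part (c), we may assume that $\beta>1/2$. Choose $K'\ge r$ with $\Risk(t,\psi)\le K't^\beta$ for all $t$. The inequality $\beta<2/(3+\alpha)=(2p-2)/(3p-2)$ is equivalent to $(1-\beta)/p>(2\beta-1)/(p-2)$. We can therefore choose $\delta>0$, depending only on $\alpha$ and $\beta$, such that
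\[
\nu=\frac{1-\beta}{p}-\frac{2\beta-1+(2p-2)\delta}{p-2}>0 .
\]
Apply Lemma~\ref{lem:annulus} with horizon $t$, $R=K't^\beta$, and $M=t^\delta$. Then $\eps$ is proportional to $t^{-(1-\beta)/p}$ and $\bar\eps$ is proportional to $t^{-\nu}$, while $m/n\to\delta/(2\beta-1+2p\delta)$. For all large $t$, the lemma applies, and the distances in its annulus belong to $(t^{-1},t^{-\nu/2}]$. These ranges are disjoint along a sequence with $t_{i+1}=t_i^{\lceil2/\nu\rceil}$. Such a sequence has $(1+o(1))\log\log T/\log\lceil2/\nu\rceil$ terms up to $T$, and the result follows.
\end{proof}

\noindent\textbf{Guarantees that depend on $\bz$:}
The proof uses the risk only through \eqref{eq:hyp}. Suppose that $\Regret(\bz,t,\psi)=O(\sqrt t)$ for each $\bz$, with a constant that depends arbitrarily on $\bz$. For some finite $K$, with prior probability at least $7/8$, the regret is then at most $Kr\sqrt t/2$ for all $t$. This implies \eqref{eq:hyp} at every horizon $t$, with $R=Kr\sqrt t$. Even this weaker guarantee therefore forces $\E[N_T]=\Omega(\log T)$.

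\medskip
\noindent\textbf{Finite and polyhedral sets of arms:}
For a given $T$, replace $\Arms$ by a finite subset, or an inscribed polytope, whose best arm loses at most $r/\sqrt T$ for every value of $\bZ$. A policy for the smaller set is a policy for $\Arms$, and its risk at any time $t\le T$ increases by at most $r\sqrt t$. Parts (a) and (b) thus hold for the smaller set, with $K+1$ in place of $K$ in \eqref{eq:L}.

\section{Matching Upper Bounds}\label{sec:upper}

We now show that the orders in Theorem~\ref{thm:lower} cannot be raised by choosing a different set of arms. No convexity or smoothness is needed.

\begin{assumption}\label{ass}
Given $\bZ$ and the past, each error $W_t$ has mean zero and variance at most $\sigma_0^2$. The set $\Arms$ spans $\Real^r$, and $\norm{\bu}\le\bar u$ for all $\bu\in\Arms$.
\end{assumption}

Our policy retains the alternation of exploration and exploitation in \textsc{PEGE}, but it selects new exploration arms in each cycle. The selection rests on the following lemma.

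\begin{lem}[Sparse Designs]\label{lem:design}
For every continuous function $d:\Arms\to(0,\infty)$, there are weights $\pi(\bv)\ge0$, positive for at most $6r$ arms, such that $\sum_{\bv}\pi(\bv)\le9$ and
\[
\bu'\Big(\sum_{\bv}\frac{\pi(\bv)}{d(\bv)}\,\bv\bv'\Big)^{-1}\bu\le r\,d(\bu)\qquad\text{for all }\bu\in\Arms .
\]
\end{lem}

\begin{proof}
The vectors $\tilde{\bu}=\bu/\sqrt{d(\bu)}$ form a compact spanning set. By the theorem of \citet{KW}, some finitely supported probability distribution $\pi_0$ satisfies $\tilde{\bu}'\big(\sum_{\bv}\pi_0(\bv)\tilde{\bv}\tilde{\bv}'\big)^{-1}\tilde{\bu}\le r$ for all $\bu$.

By the theorem of \citet{BSS}, any finite sum $\BF A$ of positive semidefinite rank one matrices in dimension $k$ has a nonnegative reweighting $\BF A_1$, with at most $4k$ nonzero terms, such that $\BF A\le\BF A_1\le9\BF A$. Apply this to $\sum_{\bv}\pi_0(\bv)(\tilde{\bv},1)(\tilde{\bv},1)'$, and let $\pi$ be the resulting weights. At most $4(r+1)\le6r$ of them are positive. The last diagonal entry gives $\sum_{\bv}\pi(\bv)\le9$, and the leading $r\times r$ block gives the displayed inequality.
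\end{proof}

The policy is specified by accuracy levels $1=\gamma_0\ge\gamma_1\ge\cdots>0$ and exploitation lengths $m_1,m_2,\dots$. We write $B_i=r^2\gamma_{i-1}/\gamma_i^2$.

\medskip
\noindent\underline{\textsc{Phased Exploration with Renewed Arms (PERA)}}

\smallskip
\noindent\textbf{Initialization:} Set $\widehat{\bZ}_0=\BF0$. Below, $\widehat\Delta_i$ stands for $\Delta_{\widehat{\bZ}_i}$.

\smallskip
\noindent\textbf{Description:} Cycle $i=1,2,\dots$ consists of two phases.
\begin{enumerate}
\item \textbf{Exploration:} Obtain weights $\pi_i$ from Lemma~\ref{lem:design}, with $d_i(\bu)=\gamma_{i-1}+\widehat\Delta_{i-1}(\bu)$.\footnote{The admissible lists of $6r$ arms and weights form a nonempty compact set, with a closed graph as a function of $\widehat{\bZ}_{i-1}$. The choice can therefore be made measurably.} Explore each arm $\bv$ exactly $\lceil B_i\pi_i(\bv)/d_i(\bv)\rceil$ times. Let $\widehat{\bZ}_i$ be the least squares estimate based on this phase alone.
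\item \textbf{Exploitation:} For $m_i$ periods, play an arm that maximizes $\bu'\widehat{\bZ}_i$, without looking at the rewards.
\end{enumerate}

\begin{thm}[Upper Bounds]\label{thm:upper}
Suppose that Assumption~\ref{ass} holds. Let $K\ge4$, and let $A=1+7\sigma_0^2+\bar u\norm{\bz}$. Each of the following guarantees is attained, for all $\bz\in\Real^r$, by some choice of the parameters of \textsc{PERA}.
\begin{enumerate}
\item[(a)] For a given horizon $T\ge r^2$,
\[
\Regret(\bz,T,\textsc{PERA})\le23AKr\sqrt T,\qquad N_T\le6r\big(1+3\log\max\{L,1\}\big).
\]
\item[(b)] For all $T\ge1$ simultaneously,
\[
\Regret(\bz,T,\textsc{PERA})\le92AKr\sqrt T,\qquad N_T\le6r\big(1+\max\{L,0\}\big).
\]
\item[(c)] For a given $\beta\in(1/2,1)$, and all $T\ge r^2$ simultaneously,
\[
\Regret(\bz,T,\textsc{PERA})\le C_\beta Ar^2(T/r^2)^\beta,\qquad N_T\le C_\beta\,r\log\log T ,
\]
where $C_\beta$ depends only on $\beta$.
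\end{enumerate}
\end{thm}

On the example of Section~\ref{sec:lower}, we have $A\le12$. Multiplying $K$ by a constant changes $L$ by at most a constant factor, so the three parts match those of Theorem~\ref{thm:lower}. Each cycle uses a single exploitation arm. The same orders therefore apply if we count all the different arms played.

The exponent in Theorem~\ref{thm:lower}(c) is also sharp, as a small change in the analysis of \citet{RT} shows.

\begin{prop}[A Fixed Basis]\label{prop:basis}
Suppose that Assumption~\ref{ass} and HBAR$(\alpha,J)$ hold. There is an anytime policy with $N_T\le r$ whose regret is $O(T^{2/(3+\alpha)})$, uniformly over $1\le\norm{\bz}\le4$.
\end{prop}

\begin{proof}
Fix $r$ linearly independent arms. In cycle $i$, explore each of them once, compute the least squares estimate from all the rewards seen so far, and play the greedy arm for $\lceil i^{(1+\alpha)/2}\rceil$ periods. The mean squared error of the estimate is $O(1/i)$. By \eqref{eq:greedy} and Jensen's inequality, the greedy arm has expected regret $O(i^{-(1+\alpha)/2})$ per period. Each cycle thus costs $O(1)$, and $O(T^{2/(3+\alpha)})$ cycles begin by time $T$.
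\end{proof}

When the horizon is known, a fixed budget of arms can bring the exponent close to $1/2$, but never to $1/2$.

\begin{corollary}[A Fixed Budget]\label{cor:budget}
Fix $r\ge2$ and $k\ge6r$. On the example of Section~\ref{sec:lower}, let $R_k(T)$ be the infimum of the $T$-period risk over policies with $\E[N_T]\le k$. As $T\to\infty$,
\[
R_k(T)=\Omega\Big(T^{\frac12+e^{-Ck/r}}\Big),\qquad
R_k(T)=O\Big(T^{\frac12+\frac12(2/3)^{\lfloor k/(6r)\rfloor}}\Big),
\]
where $C$ depends only on $\alpha$.
\end{corollary}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:budget}}

Fix $\bz$, write $\Delta=\Delta_{\bz}$, and take all expectations given $\bZ=\bz$. We measure the quality of the $i$th estimate by
\[
\eta_i=\max_{\bu\in\Arms}\Big\{\big|\widehat\Delta_i(\bu)-\Delta(\bu)\big|-\tfrac12\Delta(\bu)\Big\}\ge0 .
\]
Every arm then satisfies
\begin{equation}\label{eq:compare}
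\widehat\Delta_i(\bu)\le\tfrac32\Delta(\bu)+\eta_i,\qquad \Delta(\bu)\le2\widehat\Delta_i(\bu)+2\eta_i .
\end{equation}

\begin{lem}[Accuracy of the Estimated Gaps]\label{lem:gaps}
For all $i\ge0$, we have $\E[\eta_i]\le A\gamma_i$.
\end{lem}

\begin{proof}
Since $\widehat\Delta_0=0$, we have $\eta_0\le\bar u\norm{\bz}\le A$. Suppose that the claim holds for $i-1$. Let $\bV$ be the sum of $\bU_t\bU_t'$ over the exploration phase of cycle $i$, and let
\[
e_i=\frac{r}{B_i}\,(\widehat{\bZ}_i-\bz)'\bV(\widehat{\bZ}_i-\bz).
\]
The arms of this phase are determined when it begins, and its errors are conditionally uncorrelated. The quadratic form therefore has expectation at most $\sigma_0^2r$, and
\[
\E[e_i]\le\sigma_0^2\gamma_i^2/\gamma_{i-1}\le\sigma_0^2\gamma_i .
\]

Lemma~\ref{lem:design} gives $\bu'\bV^{-1}\bu\le r\,d_i(\bu)/B_i$ for every arm. By the Cauchy-Schwarz inequality and \eqref{eq:compare},
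\[
\big|\bu'(\widehat{\bZ}_i-\bz)\big|\le\sqrt{e_i\big(\gamma_{i-1}+\eta_{i-1}+\tfrac32\Delta(\bu)\big)}\le\tfrac12\Delta(\bu)+\zeta,
\]
where $\zeta=\sqrt{e_i(\gamma_{i-1}+\eta_{i-1})}+\frac34e_i$. Hence
\[
h(\widehat{\bZ}_i)-h(\bz)=\max_{\bu}\big\{\bu'(\widehat{\bZ}_i-\bz)-\Delta(\bu)\big\}\in[-\zeta,\zeta].
\]
The last two displays imply that $\eta_i\le2\zeta$. Another application of the Cauchy-Schwarz inequality gives
\[
\E[\eta_i]\le\Big(2\sigma_0\sqrt{1+A}+\tfrac32\sigma_0^2\Big)\gamma_i\le\frac{1+A+7\sigma_0^2}{2}\,\gamma_i\le A\gamma_i .\qedhere
\]
\end{proof}

\begin{lem}[Regret in One Cycle]\label{lem:cycle}
The expected regret of the exploration phase of cycle $i$ is at most $42AB_i$. An arm that is greedy for $\widehat{\bZ}_i$ has expected regret at most $2A\gamma_i$ per period.
\end{lem}

\begin{proof}
By \eqref{eq:compare}, $\Delta(\bv)\le2(1+\eta_{i-1}/\gamma_{i-1})\,d_i(\bv)$. Rounding adds at most $6r$ periods, each with regret at most $2\bar u\norm{\bz}\le2A$. The expected regret of the exploration phase is therefore at most
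\[
18(1+A)B_i+12Ar\le42AB_i ,
\]
where we used $A\ge1$ and $B_i\ge r^2\ge2r$. A greedy arm has $\widehat\Delta_i=0$, so its regret is at most $2\eta_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Regret is nonnegative in every period, so we may charge for a whole phase even if the horizon interrupts it.

(a) Let $x_i=(\sqrt T/r)^{(2/3)^i}$ and $\gamma_i=x_i/x_0$. Let $q$ be the first index with $x_q\le K$. Then $q\le1+3\log\max\{L,1\}$. Run $q$ exploration phases with no exploitation between them, and then play an arm that is greedy for $\widehat{\BF Z}_q$ until time $T$. We have $B_i=r\sqrt T\,x_{i-1}^{-1/3}$. If $q\ge1$, then $x_{q-1}>4$, and so
\[
\sum_{i=1}^qB_i\le r\sqrt T\sum_{j\ge0}4^{-(3/2)^j/3}\le2r\sqrt T .
\]
Moreover, $T\gamma_q\le Kr\sqrt T$. By Lemma~\ref{lem:cycle}, the regret is at most $(84+2K)Ar\sqrt T\le23AKr\sqrt T$.

\smallskip
In the other two parts, take $m_i=\lceil r^2/\gamma_i^2\rceil$. Cycle $i$ then costs at most $42AB_i+4Ar^2/\gamma_i\le46AB_i$. For $T\ge r^2$, let $q$ be the largest index with $r^2/\gamma_q^2\le T$. At most $q+1$ cycles begin by time $T$, so
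\begin{equation}\label{eq:anytime}
\Regret(\bz,T,\textsc{PERA})\le46A\sum_{i=1}^{q+1}B_i,\qquad N_T\le6r(q+1).
\end{equation}

(b) Let $\gamma_i=K^{-i/2}$. Then $q=\lfloor L\rfloor$ and $B_i=r^2K^{(i+1)/2}$. The sum in \eqref{eq:anytime} is at most $2B_{q+1}\le2Kr\sqrt T$. If $T<r^2$, only one cycle begins, and the regret is at most $2AT\le2Ar\sqrt T$.

(c) Let $\lambda=\beta+1/2>1$ and $\gamma_i=2^{1-\lambda^i}$. Then $\lambda^q\le1+\frac12\log_2(T/r^2)$, which gives the bound on $N_T$. Also, $B_{i+1}=\frac12r^2(2/\gamma_i)^{2\beta}$. It follows that $B_{q+1}\le2r^2(T/r^2)^\beta$, and that $B_{i+1}/B_i\ge2^{\lambda-1}$ for $i\ge1$. The sum in \eqref{eq:anytime} is thus at most $B_{q+1}/(1-2^{1-\lambda})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
For the lower bound, set $L=L_0+e^{k/(cr)}$ and $K=(T/r^2)^{1/L}$, which is at least $4$ for large $T$. Since $cr\log L>k$, Theorem~\ref{thm:lower}(a) gives $R_k(T)\ge Kr\sqrt T$. Because $k\ge6r$, we have $1/L\ge e^{-Ck/r}$ for a suitable $C$.

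For the upper bound, let $q=\lfloor k/(6r)\rfloor$ and $K=(\sqrt T/r)^{(2/3)^q}$. For large $T$, the policy in the proof of Theorem~\ref{thm:upper}(a) has exactly $q$ exploration phases, and its regret is $O(Kr\sqrt T)$.
\end{proof}

\section{Conclusion}

A linear model can be identified from $r$ arms, but learning it with optimal regret may require many more. We determined the order of this number in the worst case, as a function of the dimension, the horizon, and the regret that is tolerated. Among H\"older conditions on the best arm response, the Lipschitz condition of \citet{RT} is the only one that guarantees optimal regret with a bounded number of exploration arms.

Our upper and lower bounds differ by constant factors, and the constant in the lower bound tends to zero as $\alpha$ approaches one. We have not found the exact leading constants. Our example also relies on curvature that is irregular at every scale. We do not know whether, with a known horizon, a bounded number of exploration arms suffices on every semialgebraic set.

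\appendix
\section{Proof of Lemma~\ref{lem:body}}\label{app}

Let $\mathcal Z=\{\bz:G(\bz)\le2\}$. For all real $x$,
\[
x^2/2\le\phi(x)\le x^2/2+|x|,\qquad \max\{0,|x|-1/2\}\le H(x)\le x^2/2 .
\]
The upper bounds give $G(\bz)\le\norm{\bz}^2/2+\norm{\bz}$, so $G<2$ on the unit ball. The lower bounds show that every $\bz\in\mathcal Z$ has $\sum_{j\le n}z_j^2\le4$ and $|z_r|\le5/2$, and hence $\norm{\bz}\le4$. Thus $\mathcal Z$ lies between the centered balls of radii $1$ and $4$, and its polar $\Arms$ lies between those of radii $1/4$ and $1$.

Suppose that $G(\bz)=2$. By convexity, $\nabla G(\bz)'\bz\ge G(\bz)-G(\BF0)=2$. Every arm satisfies $\bu'\bz\le1$. A vector $\bu$ with $\bu'\bz=1$ is an arm exactly when it is an outer normal to $\mathcal Z$ at $\bz$, that is, a positive multiple of $\nabla G(\bz)$. This proves that $h(\bz)=1$, that the best arm is unique, and that it is given by the stated formula. Every nonzero vector is a positive multiple of such a $\bz$, so it too has a unique best arm.

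It remains to verify the H\"older condition. An interval of length $x\in(b^{-\ell-1},b^{-\ell}]$ meets at most two of the $2^\ell$ intervals determined by the first $\ell$ bits of $\Theta$. Its probability is therefore at most $2^{1-\ell}\le4x^\alpha$. For $x>1$, the bound $4x^\alpha$ is trivial. Hence $|F(x)-F(y)|\le4|x-y|^\alpha$ for all $x$ and $y$. By Jensen's inequality,
\[
\frac1n\sum_{j=1}^n\big|F(\sqrt n\,z_j)-F(\sqrt n\,y_j)\big|^2\le\frac{16}{n}\sum_{j=1}^n\big(n(z_j-y_j)^2\big)^\alpha\le16\norm{\bz-\by}^{2\alpha}.
\]
The $j$th coordinate of $\nabla G(\bz)$ is $z_j+F(\sqrt n\,z_j)/\sqrt n$ for $j\le n$, and the derivative of $H$ is $1$-Lipschitz and vanishes at zero. It follows that, for $\bz,\by\in\mathcal Z$,
\[
\norm{\nabla G(\bz)}\le5,\qquad
\norm{\nabla G(\bz)-\nabla G(\by)}\le\norm{\bz-\by}+4\norm{\bz-\by}^\alpha\le12\norm{\bz-\by}^\alpha .
\]
On $\{G=2\}$, the numerator and denominator in the formula for $\bu^*$ are thus bounded and $\alpha$-H\"older, with absolute constants, and the denominator is at least $2$. Therefore $\bu^*$ is $\alpha$-H\"older on this set, with an absolute constant.

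Finally, $h$ is $1$-Lipschitz, and $h\ge1/4$ on the unit sphere. The map $\bz\mapsto\bz/h(\bz)$, which carries the unit sphere onto $\{G=2\}$ and preserves the best arm, is consequently $20$-Lipschitz. Composing the two maps gives HBAR$(\alpha,J)$ with an absolute constant $J$.\qed

\end{document}
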